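# Congestion and complete learning in a one-armed bandit problem: road choice on series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of forward-looking Bayesian drivers travel every day from one origin to one destination. The travel time on each road is strictly increasing in its load. One road is random and depends on an unknown state with finitely many values; given the state, drivers receive independent draws. Drivers are ranked by risk aversion, without gaps, and each of them times only the roads of his own route, possibly with error. We prove that, on a series-parallel network, traffic converges in every equilibrium. In the limit, either the random road is deserted or traffic is exactly at the full-information Wardrop equilibrium. The full-information limit is guaranteed if any positive share of drivers knows the state, if the random road is worth using in every state, or if drivers are patient enough. Conversely, suppose that timing errors are bounded and that not everybody knows the state. Then every other network containing a direct origin–destination road admits travel times for which learning fails in every equilibrium, at every discount factor. Among networks with such a road, learning is thus guaranteed exactly on those immune to Braess's paradox.

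**Key words:** bandit problem, congestion, risk aversion, Wardrop equilibrium, social learning, Braess's paradox

**Journal of Economic Literature Classification Numbers:** C73, D83, R41

## 1 Introduction

Since Wardrop [20] and Beckmann, McGuire and Winsten [1], traffic has been described by an equilibrium in which each driver takes his best route. The usual justification is that commuters have had time to learn. Two lines of research bear on this justification.

The first is the theory of *individual experimentation*. Rothschild [18] showed that a rational agent who learns only from experience may give up the better alternative forever. Chancelier, De Lara and de Palma [4] studied this problem for a risk averse driver who chooses between a safe and a random road. They proved that more risk averse drivers give up sooner. They also argued that the benefit of traffic information can only be assessed once congestion is added to the bandit model, and expected their ranking of drivers to matter in that extension. Equilibria with congestion and heterogeneous risk aversion were analyzed in [7, 8], but without learning.

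The second is the theory of *social learning*. Wu and Amin [21] study myopic drivers who share a public belief. They give conditions for complete learning, and name private information as a problem for future work. Macault, Scarsini and Tomala [12] also assume public observation and short-lived drivers. They show that a demand which fluctuates up to capacity guarantees learning exactly on series-parallel networks, where it forces every road to be explored. Meigs, Parise, Ozdaglar and Acemoglu [13] design recommendations for forward-looking drivers on two roads, and note that flows reveal information. When there are no payoff externalities, observing other agents' actions leads to consensus under suitable conditions [17]. It can also overcome the Rothschild effect, given enough diversity of priors [3] or of preferences [6].

In this paper, we carry out the extension proposed in [4], on a network and with a finitely supported prior. Nobody observes another driver's route or belief, and nothing is broadcast. A driver who has left the random road learns about it only through the congestion that he meets elsewhere.

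We show that this is enough on a series-parallel network, provided that all roads are congestible and that the range of risk attitudes has no gap (Theorem 8). If the random road keeps any positive load in the limit, then the limit is the full-information equilibrium. The remaining possibility, that everybody wrongly deserts it, disappears if an arbitrarily small share of the drivers is informed. It also disappears once the discount factor exceeds a threshold smaller than one.

We then show that the condition on the network is sharp among networks with a direct road (Theorem 10). Outside the series-parallel class, the load on that road can be the same in all states, so that its users learn nothing. This obstruction differs from the lack of exploration in [12]: in our example, more than two thirds of the drivers know the state after the first day.

Several ingredients have precedents. That experimentation dies out is familiar [17], as is the passage to a static, self-confirming description of the limit [9, 15, 21]. The role of diverse preferences is akin to that in [6, 11], and the use of an embedded Wheatstone network follows [12, 14]. The new steps are Propositions 6 and 7. The first shows that a driver on a safe route ends up knowing the load of *every* road. The second turns this knowledge into correct choices by means of the ranking by risk aversion.

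The model is set out in Section 2 and its full-information benchmark in Section 3. Section 4 describes long-run behavior. Section 5 contains the two theorems, and Section 6 illustrates the role of the assumptions. Technical proofs are collected in the Appendix.

## 2 Road choice with congestion: problem statement

### 2.1 Basic notations

A *network* is a finite directed multigraph with an origin $O$ and a destination $D$. Its edges are *roads*, and its simple paths from $O$ to $D$ are *routes*. Every road lies on a route. One road $R$ is *random* and the others are *safe*. A route avoiding $R$ is called safe, and we assume that there is at least one.

A unit mass of drivers travels on each day $t=0,1,\dots$ A distribution of drivers over routes induces a *load* $f=(f_e)$, where $f_e$ is the mass on road $e$. We write $y=f_R$.

1. The travel time on a safe road $e$ is $c_e(f_e)$. The function $c_e$ is nonnegative, continuous and strictly increasing.
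2. The travel time on $R$ is $c_R(y,X)$, where $X$ takes values in a compact metric space. The function $c_R$ is nonnegative, continuous, and strictly increasing in $y$.

The law of $X$ depends on a *state* $p$ in a finite set $\Omega$. The state is drawn once from a common prior $\pi$ with full support. Given $p$, each trip on $R$ has its own independent draw of $X$. The uncertainty may concern the frequency of incidents, the free-flow time or the capacity of the road.

### 2.2 Preference model

A driver has a *type* $a$, uniformly distributed on $[0,1]$ and independent of $p$. His utility of travel time $V_a(x)$ is strictly decreasing in $x$. All drivers have the discount factor $\rho\in\,]0,1[$. We make two assumptions.

1. *Ranking.* If $a<a'$, then $V_{a'}$ is a concave strictly increasing transformation of $V_a$. That is, $a'$ is at least as risk averse as $a$ [16].
2. *No gap.* The map $(a,x)\mapsto V_a(x)$ is continuous.

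Identical drivers satisfy both assumptions. So do CARA drivers whose coefficients have any distribution whose support is a compact interval, $a$ being the quantile.

Let $U(a,r,p,f)$ be the expected utility of type $a$ on route $r$, in state $p$ and at load $f$. This function is continuous, and we put $\Delta=\max U-\min U$.

### 2.3 Information regimes

We borrow two regimes from [4]. A share $\alpha\in[0,1[$ of each type is *fully informed* and is told $p$ at the outset. The other drivers are *locally informed* and start from $\pi$. The case $\alpha=0$ is allowed.

After day $t$, a driver observes a vector $Y_{t+1}$ consisting of his travel time on each road of his route, plus a timing error. The errors are independent, have a common law $\eta$ on $\mathbb R$, and do not affect utility. The law $\eta$ is arbitrary, so exact timing is included. We denote by $\Lambda(r,p,f)$ the law of the observation on route $r$. It is weakly continuous in $f$.

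### 2.4 Equilibria

A *strategy* gives the route $r_t$ as a measurable function of the driver's type, his initial information, a private random seed, and $Y_1,\dots,Y_t$. A *load path* specifies a load $f_t(p)$ for each day and state. Together they determine the law of the history of a driver picked at random. As usual with a continuum of agents, population shares are identified with probabilities conditional on $p$.

**Definition 1**
*An* equilibrium *consists of a strategy and a load path such that*

1. *given the load path, the strategy maximizes $\mathbb E\big[\sum_{t\ge0}\rho^tU(a,r_t,p,f_t(p))\big]$;*
2. *$f_{t,e}(p)=\mathbb P(e\in r_t\mid p)$ for all $t$, $e$ and $p$.*

Since strategies may depend on the type, the first condition amounts to optimality for almost every type.

**Proposition 2**
*If $\eta$ has a density, an equilibrium exists.*

The proof is in Appendix A.3. The other results concern all equilibria and do not require a density.

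Our benchmark is the *Wardrop equilibrium in state $p$*. This is a joint law of $(a,r)$, with $a$ uniform, under which $r$ almost surely maximizes $U(a,\cdot,p,f)$ at the induced load $f$. Such an equilibrium exists [19].

We write $W^0$ for the Wardrop load when $R$ is closed. It is unique [1], and depends neither on $p$ nor on risk aversion.

## 3 Risk aversion and the full-information benchmark

### 3.1 Series-parallel networks

A network is *series-parallel* if it can be built from single roads by repeatedly joining two networks in series or in parallel. In this section the network is series-parallel, and we fix such a construction.

The networks that occur in the construction are called *blocks*. A block is safe if it does not contain $R$. A route either avoids a block or crosses it from end to end, and its crossing path may be replaced by any other path across the block.

If a mass $x$ crosses a safe block $B$ along shortest paths only, the load in $B$ is uniquely determined [1]. Let $L_B(x)$ be the resulting shortest time. By Lemma 12, $L_B$ is strictly increasing, and $B$ has a *main path* which is shortest for every $x\in[0,1]$.

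Starting from $R$, the construction attaches safe blocks one at a time. Let $P_1,\dots,P_n$ be those attached in parallel, in that order, and put $L_k=L_{P_k}$. For $0\le j\le n$, let $Q_j$ be the sum of the functions $L_B$ over the blocks attached in series after exactly $j$ parallel blocks. An empty sum is zero.

A route has *class* $0$ if it contains $R$, and class $k$ if it crosses $P_k$. Each route has exactly one class. A route of class $k$ crosses the blocks counted in $Q_j$ if and only if $j\ge k$. Let $z_k$ be the mass of class $k$ and put $x_j=z_0+\dots+z_j$. Thus $x_0=y$ and $x_n=1$.

Let $r^k$ be the route of class $k$ that follows the main paths of the attached blocks. Suppose that all safe blocks are crossed along shortest paths only. Then $z$ determines the load. Moreover, $r^k$ is shortest in its class, as is every route of that class in use. For $k\ge1$, its time is

$$C_k=L_k(z_k)+\sum_{j\ge k}Q_j(x_j).\tag{1}$$

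We call the traffic, and its load, *balanced* if in addition every safe route in use is shortest among safe routes. Wardrop loads and $W^0$ are balanced.

### 3.2 Sorting by risk aversion

By Lemma 13, a balanced load is determined by $y$. At that load, put

$$K(y)=\min_{k\ge1}C_k,\qquad Q(y)=\sum_{j=0}^nQ_j(x_j).$$

We use these notations only for values of $y$ at which a balanced load occurs. The same lemma shows that $K$ is strictly decreasing and $Q$ is nondecreasing. The *gain from the random road* is

$$\Gamma_p(a,y)=\mathbb E\big[V_a\big(Q(y)+c_R(y,X)\big)\mid p\big]-V_a(K(y)).\tag{2}$$

It is continuous in $a$ and strictly decreasing in $y$.

**Proposition 3**
*On a series-parallel network, the following holds in every state $p$.*

1. *Let $a<a'$. If $\Gamma_p(a',y)$ is nonnegative (respectively positive), then so is $\Gamma_p(a,y)$.*
2. *All Wardrop equilibria have the same load $W(p)$. Moreover, $W(p)\ne W^0$ if and only if $\Gamma_p(0,0)>0$.*

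**Proof.**

1. This is the concavity argument of [4, 16]. Write $V_{a'}=\varphi\circ V_a$, and let $T$ be the time on $r^0$. Then
$$\Gamma_p(a',y)\le\varphi\big(\mathbb E[V_a(T)\mid p]\big)-\varphi\big(V_a(K(y))\big),$$
and the right side has the sign of $\Gamma_p(a,y)$.

2. In a Wardrop equilibrium, a mass $y$ has a nonnegative gain and a mass $1-y$ has a nonpositive gain. By the first assertion, $\Gamma_p(a,y)\ge0$ for $a<y$, and $\Gamma_p(a,y)\le0$ for $a>y$. If two equilibria had $y<y'$, any $a\in\,]y,y'[$ would satisfy $0\le\Gamma_p(a,y')<\Gamma_p(a,y)\le0$, which is impossible. Finally, $W^0$ is a Wardrop load exactly when almost no type has $\Gamma_p(a,0)>0$. By continuity and the first assertion, this means $\Gamma_p(0,0)\le0$. □

## 4 Optimal strategies in the long run

### 4.1 Rest points

In an equilibrium, let $\mu_t$ be a driver's posterior on $\Omega$ when he chooses $r_t$. Let $\lambda_t$ be the law of $(a,\mu_t,r_t)$, and put

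$$\delta_t=\tfrac12\,\mathbb E\|\mu_{t+1}-\mu_t\|_1 .$$

**Definition 4**
*A* rest point *consists of loads $(f(p))_{p\in\Omega}$ and a law $\lambda$ of a type $a$, a belief $\mu$ and a route $r$, such that:*

*(R1) $a$ is uniform, $\mathbb E[\mu\mid a]=\pi$, and $f_e(p)=\mathbb E[\mu(p)\mathbf 1_{\{e\in r\}}]/\pi(p)$;*

*(R2) almost surely, $r$ maximizes $\sum_q\mu(q)U(a,\cdot,q,f(q))$;*

*(R3) almost surely, the travel time on each road of $r$ has the same law in all states of the support of $\mu$.*

**Proposition 5**
*On any network, every equilibrium satisfies $\sum_t\delta_t^2\le|\Omega|/4$. Consider any sequence of days along which $\delta_t\to0$, possibly taken from different equilibria of the same model. Every limit point of the corresponding pairs $(f_t,\lambda_t)$ is a rest point.*

The proof is in Appendix A.2. The pairs lie in a compact space for the weak topology, so limit points exist.

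At a rest point, we call a triple $(a,\mu,r)$ a driver and write $\Sigma$ for the support of $\mu$. He is *present* in state $p$ if $p\in\Sigma$. The population in state $p$ has law $(\mu(p)/\pi(p))\lambda$, under which types are uniform by (R1).

We discard the null set on which (R2) or (R3) fails, as well as the finitely many pairs $(r,\Sigma)$ of probability zero. A route then carries positive mass in state $p$ if and only if some driver present in $p$ takes it.

A driver is a *user* if his route contains $R$, and a *non-user* otherwise. We write $y_p=f_R(p)$.

### 4.2 What congestion reveals

**Proposition 6**
*At a rest point of a series-parallel network, traffic is balanced in every state, and $y_q$ is constant on the support of each non-user. Moreover,*

$$\sum_q\mu(q)\,\Gamma_q(a,y_q)\le0\quad\text{for every non-user},\tag{3}$$

$$\sum_q\mu(q)\,\Gamma_q(a,y_q)\ge0\quad\text{for every user}.\tag{4}$$

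**Proof.**

*Step 1: in every state, safe blocks are crossed along shortest paths only.* We argue by induction on the block. Single roads and series compositions are immediate.

Let the block consist of $B'$ and $B''$ in parallel. By induction, their shortest times in state $q$ are $\ell'(q)=L_{B'}(x'(q))$ and $\ell''(q)=L_{B''}(x''(q))$, where $x'(q)$ and $x''(q)$ are the masses crossing them. Call a state and a side a *fault* if that side is in use and is strictly slower than the other.

Suppose that there are faults, and choose one whose time $M$ is largest, say $(p,B')$. Take a driver present in $p$ who crosses $B'$. His path in $B'$ is shortest in each state of his support $\Sigma$. By (R3), its time is constant on $\Sigma$. Hence $\ell'=M$ on $\Sigma$.

If $\ell''(q)>M$ for some $q\in\Sigma$, then $\ell''(q)>\ell''(p)\ge L_{B''}(0)$. The side $B''$ would be in use in $q$, giving a fault with a larger time. Thus $\ell''\le M$ on $\Sigma$, with strict inequality at $p$. The driver gains by switching to the main path of $B''$, contrary to (R2).

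Formula (1) therefore applies in every state.

*Step 2: a property of non-users.* Take a non-user with support $\Sigma$. By (R3), his travel time is a constant $M$ on $\Sigma$. Assume that

$$C_j(q)\le M\quad\text{whenever } q\in\Sigma,\ j\ge1\text{ and }z_j(q)>0.\tag{5}$$

We claim that $z$ is constant on $\Sigma$, and that $C_j\ge M$ on $\Sigma$ for all $j\ge1$.

We proceed from $j=n$ down to $j=1$, starting from $x_n=1$. Suppose that $x_j,\dots,x_n$ are constant on $\Sigma$. By (1), $C_j$ then equals $L_j(z_j)$ plus a constant on $\Sigma$.

Suppose that $C_j(q)<M$ for some $q\in\Sigma$. Then $C_j\le M$ throughout $\Sigma$. Indeed, this follows from (5) where $z_j>0$, and from $C_j\le C_j(q)$ where $z_j=0$. The driver would gain by switching to $r^j$, contrary to (R2). Hence $C_j\ge M$ on $\Sigma$.

If $z_j(q)>z_j(q')$ for two states of $\Sigma$, then $z_j(q)>0$ and $C_j(q)>C_j(q')\ge M$, contrary to (5). So $z_j$ is constant on $\Sigma$, and so is $x_{j-1}=x_j-z_j$. This proves the claim.

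*Step 3: traffic is balanced.* Otherwise, there are pairs $(p,k)$ with $k\ge1$, $z_k(p)>0$ and $C_k(p)>\min_{j\ge1}C_j(p)$. Choose one for which $M=C_k(p)$ is largest, and take a driver of class $k$ present in $p$.

We have $C_k=M$ on his support. A violation of (5) would therefore give such a pair with a larger time, so (5) holds. Step 2 yields $C_j(p)\ge M$ for all $j\ge1$, a contradiction.

Since traffic is balanced, (5) holds for every non-user. By Step 2, $y_q$ is constant on his support.

*Step 4: the two inequalities.* In each state $q$ of his support, a non-user spends the time $K(y_q)$. Comparing his route with $r^0$ in (R2) gives (3).

A user crosses all the blocks attached in series. By (R3) and Step 1, each $Q_j(x_j(q))$ is constant on his support. Choose $k\ge1$ minimizing $L_k(0)+\sum_{j\ge k}Q_j(x_j)$. Then $C_k(q)=K(y_q)$ throughout his support. This follows from balance if $z_k(q)>0$, and from the choice of $k$ if $z_k(q)=0$. Comparing his route with $r^k$ in (R2) gives (4). □

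### 4.3 Risk aversion and the use of the random road

A non-user knows the load, but may not know the state. A user knows the lottery that he faces, but may not know the load. The next result shows that neither kind of ignorance matters as long as $R$ is in use.

**Proposition 7**
*Consider a rest point of a series-parallel network and a state $p$.*

1. *If $y_p>0$, every driver present in $p$ takes a route maximizing $U(a,\cdot,p,f(p))$, so that $f(p)=W(p)$. If $y_p=0$, then $f(p)=W^0$.*
2. *We have $y_p>0$ if and only if the set*
$$E_p=\{(a,\mu):\ \mu(p)>0,\ \text{and }\Gamma_q(a,0)>0\text{ whenever }\mu(q)>0\}$$
*has positive probability.*

**Proof.**

*First assertion.* If $y_p=0$, balance gives $f(p)=W^0$. For the other states, abbreviate $\Gamma_q(a)=\Gamma_q(a,y_q)$. By balance, it suffices to prove that the users present in $q$ have $\Gamma_q(a)\ge0$, and that the non-users present in $q$ have $\Gamma_q(a)\le0$.

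We use induction over the positive values of $y_q$, in increasing order. Fix such a value $y$ and let $\Omega_y=\{q:y_q=y\}$. Let $y^-<y$ be the preceding positive value, or $0$ if there is none. By the induction hypothesis and Proposition 3,

$$0<y_p<y\ \text{ and }\ \Gamma_p(a)>0\quad\Longrightarrow\quad a\le y_p\le y^-.\tag{6}$$

Indeed, all types below such an $a$ are users in state $p$.

*Users.* Suppose that a user present in $q\in\Omega_y$ has $\Gamma_q(a)<0$. By (4), his support contains a state $p$ with $\Gamma_p(a)>0$. His travel time has the same law in $p$ and $q$, so (2) gives $K(y_p)>K(y)$. Hence $y_p<y$. Also $y_p>0$, because he is present in $p$. By (6), $a\le y^-$.

Thus any user present in $q$ with a negative gain has type at most $y^-$. If there is one, Proposition 3 shows that every type above $y^-$ has a negative gain in $q$. None of those types is then a user in $q$. This gives $y\le y^-$, which is false.

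The users present in $q$ therefore have nonnegative gains. They have mass $y$, so Proposition 3 and continuity give

$$\Gamma_q(a)\ge0\quad\text{for all }a\in[0,y]\text{ and }q\in\Omega_y.\tag{7}$$

*Non-users.* Let $p\in\Omega_y$. By Proposition 6, every non-user present in $p$ has his support in $\Omega_y$. Suppose that one of them, of type $a_1$, has $\Gamma_p(a_1)>0$. Then (3) and (7) force $a_1>y$.

By Proposition 3, $\Gamma_p>0$ on $[0,a_1]$. Using (3) and (7) again, every driver present in $p$ with type at most $y$ is a user. These drivers account for the whole mass $y$. Hence almost every driver present in $p$ with type above $y$ is a non-user.

By (7) and continuity, there are $\gamma>0$ and a nonempty interval $J=\,]y,a_2[$ on which

$$\Gamma_p\ge\gamma\qquad\text{and}\qquad\Gamma_q\ge-\gamma\pi(p)/2\quad\text{for all }q\in\Omega_y.$$

For a non-user present in $p$ with type in $J$, inequality (3) gives $\mu(p)\le\pi(p)/2$. Drivers who are not present in $p$ have $\mu(p)=0$. Therefore $\mathbb E[\mu(p)\mid a\in J]\le\pi(p)/2$, contrary to (R1). This completes the induction.

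*Second assertion.* Let $y_p>0$, and take a user present in $p$. Each state $q$ of his support has $y_q>0$, so $\Gamma_q(a,0)>\Gamma_q(a,y_q)\ge0$. All these users belong to $E_p$, which thus has positive probability.

Now let $y_p=0$. Every driver present in $p$ is a non-user, with $y_q=0$ throughout his support. By (3), he does not belong to $E_p$. □

## 5 A comparison of information regimes

### 5.1 Local versus full information on series-parallel networks

**Theorem 8**
*In the model of Section 2, let the network be series-parallel. In every equilibrium and every state $p$, the load $f_t(p)$ converges, and its limit is $W(p)$ or $W^0$. The limit is $W(p)$ in every state under any one of the following conditions.*

1. *Some drivers are fully informed: $\alpha>0$.*
2. *Under full information, the random road is used in every state: $W(q)\ne W^0$ for all $q$.*
3. *Drivers are patient: $\rho\ge\rho_0$, where $\rho_0<1$ depends on the other data but not on the equilibrium.*

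**Proof.** By Propositions 5 and 7, every limit point of $f_t(p)$ is $W(p)$ or $W^0$. The bounded martingale $\mu_t$ converges almost surely, so all limiting rest points have the same law of $(a,\mu)$. By the second assertion of Proposition 7, they all have $y_p>0$ or they all have $y_p=0$. Hence $f_t(p)$ converges. Call its limit $f_\infty(p)$.

Let $\Omega_+=\{p:\Gamma_p(0,0)>0\}$. By Proposition 3, it remains to exclude $f_\infty(p)=W^0$ for $p\in\Omega_+$. We may assume that $\Omega_+$ is nonempty. Choose $a_0>0$ and $\gamma\in\,]0,\Delta]$ such that $\Gamma_p(a,0)\ge\gamma$ for all $a\le a_0$ and $p\in\Omega_+$.

*Condition 1.* The fully informed drivers with $a\le a_0$ give $E_p$ a probability of at least $\alpha a_0\pi(p)>0$.

*Condition 2.* Here $\Omega_+=\Omega$, so every driver present in $p$ with $a\le a_0$ belongs to $E_p$.

*Condition 3.* Put $\varepsilon=\gamma\min_q\pi(q)/(3\Delta)$. The profile $(f_\infty(q))_{q\in\Omega}$ belongs to a finite set that depends neither on $\rho$ nor on the equilibrium.

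Given the profile, call two states equivalent if their limiting observation laws agree on every route. By Lemma 14, equivalent states give the same limiting utilities. Two inequivalent states are separated by the mean of a bounded continuous function of the observation on some route. Chebyshev's inequality thus provides an integer $N$, common to all profiles, with the following property. A driver who cycles through the routes for $N$ days, from a sufficiently late day $T$, identifies the equivalence class with probability at least $1-\varepsilon$.

Let the types $a\le a_0$ do this, and then keep to a route that is best in the limit for the estimated class. Measure their daily loss by

$$\max_rU(a,r,p,f_t(p))-U(a,r_t,p,f_t(p)).\tag{8}$$

Average its expectation over $t\ge T$, with weights $(1-\rho)\rho^{t-T}$. Under this deviation, the average is at most $(1-\rho^N)\Delta+\varepsilon\Delta+o(1)$ as $T\to\infty$.

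Suppose that $f_\infty(p)=W^0$ for some $p\in\Omega_+$. The share of these types on $R$ in state $p$ then tends to zero. Their average loss in the equilibrium is at least $\pi(p)\gamma-o(1)\ge3\varepsilon\Delta-o(1)$. If $\rho\ge\rho_0=(1-\varepsilon)^{1/N}$, the deviation is profitable for large $T$, a contradiction. □

No lower bound on the slopes of the travel times is needed, and no upper bound on the timing error. For the two roads of [4], with a finitely supported prior, arbitrarily slight congestion on both roads is enough for the theorem to apply.

### 5.2 The long-run value of information

Let $\mathcal L_t$ be the expectation of the loss (8) over the whole population. The average value of being told the state on day $t$, for a driver who takes traffic as given, is $\sum_{s\ge t}\rho^{s-t}\mathcal L_s$.

**Corollary 9**
*On a series-parallel network, under any of the three conditions of Theorem 8, $\mathcal L_t\to0$. The value of being told the state thus tends to zero.*

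*Under condition 1 or 2, for every $\varepsilon>0$ there is an integer $N$ such that, in every equilibrium,*

$$\mathcal L_t\le\varepsilon\quad\text{and}\quad\max_p\|f_t(p)-W(p)\|\le\varepsilon$$

*on all but at most $N$ days.*

**Proof.** Consider a rest point with $f(p)=W(p)$ for all $p$. Every driver takes a best route in each state in which he is present. If $y_p>0$, this is Proposition 7. If $y_p=0$, it follows from balance and $\Gamma_p(\cdot,0)\le0$. Since $\mathcal L_t$ is a continuous function of $(f_t,\lambda_t)$, the first assertion follows.

Under condition 1 or 2, the above argument that $E_p$ has positive probability for $p\in\Omega_+$ applies to every limit in Proposition 5, including limits across equilibria. By compactness, there is $\delta>0$ such that both inequalities hold on any day with $\delta_t<\delta$. At most $|\Omega|/(4\delta^2)$ days have $\delta_t\ge\delta$. □

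### 5.3 Networks subject to Braess's paradox

We use the following result of Chen, Diao and Hu [5, Theorem 3.5], restated in [12, Lemma 13]. Suppose that a network, each of whose roads lies on a route, is not series-parallel. Then it contains a route $Z$ through four distinct nodes $u_1,u_2,u_3,u_4$, in this order, together with two node-disjoint paths, from $u_1$ to $u_3$ and from $u_2$ to $u_4$, that meet $Z$ only at their ends.

We call these two paths *detours*. A *side route* follows $Z$ except for one detour.

**Theorem 10**
*Let the network contain a road $S$ from $O$ to $D$ and not be series-parallel. Let $\alpha\in[0,1[$, and let $\eta$ have bounded support. One can choose the random road, the travel times and a prior on two states so that the following holds for risk neutral drivers, for every $\rho\in\,]0,1[$ and in every equilibrium.*

1. *In one state, $R$ carries more than two thirds of the drivers on every day.*
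2. *In both states, the load on $S$ stays bounded away from zero, whereas every Wardrop equilibrium leaves $S$ empty.*
3. *The loss satisfies $\inf_t\mathcal L_t>0$.*

**Proof.** The network without $S$ is not series-parallel, so it contains $Z$ and its detours. Choose the unit of time so that timing errors lie in $[-1,1]$.

Put $\beta=2/3$ if $\alpha=0$, and $\beta=\max\{2/3,\,1-\alpha/2\}$ otherwise. Let $h$ equal $0$ on $[0,\beta]$, equal $3$ on $[(1+\beta)/2,1]$, and be affine in between. Put $\kappa=0$ if $u_1=O$ and $u_4=D$, and $\kappa=1$ otherwise. Travel times are as follows.

| Part of the network | Time at load $x$ |
|---|---|
| each of the segments $u_1u_2$ and $u_3u_4$ of $Z$ | $x+h(x)$ |
| the segment $u_2u_3$ of $Z$ | $x+X$ |
| the segments $Ou_1$ and $u_4D$ together | $\kappa x$ |
| each detour | $8+x$ |
| the road $S$ | $9+\kappa+x$ |
| each remaining road | $100+x$ |

The time of a part is divided equally among its roads, except that $X$ is borne by a single road $R$ of $u_2u_3$. In the *good* state, of probability $9/10$, $X=0$. In the *bad* state, $X=20$. One trip on $Z$ reveals the state.

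*Routes in use.* At any load, the time on $Z$ is at most $9+\kappa+X$. It exceeds the time on either side route by at most $X-3$, and $\mathbb E[X]=2$.

A driver who holds the prior therefore takes only $Z$ or $S$. Indeed, $Z$ has a smaller expected time than any other route except possibly $S$, and it gives full information. A driver who knows that the state is good also takes only $Z$ or $S$. A driver who knows that it is bad takes only a side route or $S$.

*The load on $S$ reveals nothing.* We prove the following by induction on $t$. At the start of day $t$, a mass $I_t$ knows the state, and this mass is the same in both states. The other drivers have used only $S$, whose past loads agree in the two states. Finally, either $t=0$ and $I_0=0$, or $1-I_t/2\le\beta$.

This holds at $t=0$ with $I_0=\alpha$. Suppose that it holds on day $t$. The uninformed drivers hold the prior, and the same mass $w_t$ of them takes $Z$ in both states. Put $I_{t+1}=I_t+w_t$.

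In the good state, the time on $Z$ is at most $9+\kappa$. In the bad state, if $I_t>0$, the less used side route carries a mass $v\le I_t/2$. Since $w_t+v\le1-I_t/2\le\beta$, its time is at most $8+w_t+2v+\kappa\le9+\kappa$. The time on $S$ exceeds $9+\kappa$ whenever $S$ is in use. So almost no informed driver takes $S$, and its load is $1-I_{t+1}$ in both states.

Moreover $I_1>\beta$. Otherwise the expected time on $Z$ on day $0$ would be at most $6$, every uninformed driver would take $Z$, and $I_1$ would equal $1$. Since $\beta\ge2/3$, we obtain $1-I_{t+1}/2\le\beta$. This completes the induction. It also proves the first assertion, because $R$ carries the mass $I_{t+1}\geq I_1$ on day $t$ in the good state.

*Experimentation stops short.* Put

$$\bar x=\max\{(1+\beta)/2,\ 1-(1-\rho)/10\}<1.$$

Suppose that $w_t>0$ and $I_{t+1}>\bar x$. Consider a day $s\ge t$, and write $x=I_{s+1}>\bar x$. The time on $S$ is $9+\kappa+(1-x)$. In the good state, the time on $Z$ is $6+(3+\kappa)x$. In the bad state, the informed drivers split equally between the side routes, whose time is then at least $8+(1+\kappa)x$.

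In either state, no route beats $S$ by more than $5(1-x)<(1-\rho)/2$. A driver who tries $Z$ on day $t$ thus makes discounted savings of less than $1/2$ in all, compared with staying on $S$ forever. But with probability $1/10$ he loses at least $9$ on that day. Staying on $S$ is strictly better, a contradiction.

Hence $I_t\le\max\{\alpha,\bar x\}<1$ for all $t$.

*Full information.* In the good state, the time on $Z$ is at most $9+\kappa$. In the bad state, only $S$ and the side routes can be used. The less used side route then carries at most $1/2\le\beta$ and takes at most $9+\kappa$. Thus $S$ is empty in every Wardrop equilibrium, which proves the second assertion.

Finally, in the good state, each driver on $S$ loses at least $1-I_{t+1}$ on day $t$. Hence $\mathcal L_t\ge\frac9{10}(1-I_{t+1})^2$, which is bounded away from zero. □

Say that *learning is complete* if, in every equilibrium and every state, every limit point of the loads is a Wardrop load of that state. By *data* we mean the location of $R$ and all the other elements of Section 2, apart from the network and $\rho$.

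**Corollary 11**
*For a network with a road from $O$ to $D$ and at least one other route, the following are equivalent.*

1. *The network is series-parallel.*
2. *For all data with $\alpha>0$, learning is complete for every $\rho$.*
3. *For all data with $\alpha=0$, learning is complete for every $\rho$ close enough to $1$.*

**Proof.** Theorem 8 shows that the first property implies the other two. For the converses, apply Theorem 10 with uniformly distributed errors. Equilibria then exist by Proposition 2. □

By [5, 14], the first property is also equivalent to immunity to Braess's paradox [2].

## 6 Illustrations

Three examples on parallel roads show that the other main assumptions of Theorem 8 cannot simply be dropped. In each of them, there are two equally likely states and $\rho\le1/2$. We describe an equilibrium in which the time on the safe road $S$ is the same in both states, so that its users learn nothing.

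**A safe road without congestion.** Let $c_S\equiv2$ and $c_R=y+X$, with $X=0$ in one state and $X=20$ in the other. Drivers are risk neutral and $\alpha>0$. The informed drivers take the faster road, and all others stay on $S$. This is optimal for them, since a trial costs at least $9$ in expectation and can save at most $2/(1-\rho)\le4$. In the first state, the load on $R$ remains $\alpha$, although its Wardrop load is $1$.

**A gap in risk aversion.** Let $c_S(x)=2+x$, $c_R=y+X$ and $\alpha=0$. In one state $X=0$. In the other, $X=50$ with probability $1/100$, and $X=0$ otherwise. Half of the drivers are risk neutral and always take $R$, so that condition 2 of Theorem 8 holds. The others have utility $-e^x$ and stay on $S$. For them, a trial has an expected disutility of at least $e^{50}/200$, against at most $2e^3$ for staying on $S$ forever. In the first state, the load on $R$ remains $1/2$, although its Wardrop load is $1$.

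**Two random roads.** Let $c_S(x)=2+x$, and let two further roads have times $y_1+X_1$ and $y_2+X_2$. According to the state, $(X_1,X_2)$ equals $(0,20)$ or $(20,0)$. Drivers are risk neutral and $\alpha>0$. The informed drivers take the fast road, and the others stay on $S$. A trial costs at least $17/2$ in expectation and can save at most $6$. The load on $S$ remains $1-\alpha$ in both states, although its Wardrop load is $0$.

## 7 Conclusion

We have studied the one-armed bandit model of road choice when drivers congest one another. On a series-parallel network with one random road, the congestion on a safe route eventually tells its users the load of every road. When risk attitudes are ranked and have no gap, this suffices for correct choices, unless everybody deserts the random road. Informing any positive share of the drivers then gives the same long-run traffic as informing all of them. On any other network with a direct road, no informed share below one and no degree of patience provides this guarantee.

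Several questions remain. Our prior has finite support, so the beta priors of [4] are not covered. The daily draws are independent across drivers, whereas a common daily incident would make the loads random given the state. We have proved existence only when timing errors have a density. Lastly, Corollary 9 gives no explicit speed of convergence. Such a speed would measure the transient benefit of an information system in the cases where its long-run benefit is zero.

## A Lemmas and proofs

### A.1 Safe blocks and balanced loads

**Lemma 12**
*For every safe block $B$, the function $L_B$ is strictly increasing, and one path of $B$ is shortest for all $x\in[0,1]$.*

**Proof.** We argue by induction. A single road is immediate. For a series composition, add the two functions and concatenate the two paths.

For a parallel composition of $B'$ and $B''$, the mass splits as $x=x'+x''$. We have $L_B(x)=\min\{L_{B'}(x'),L_{B''}(x'')\}$, and each side in use attains the minimum.

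If $\tilde x>x$, the mass on one side increases, say $\tilde x'>x'$. Then $L_B(\tilde x)=L_{B'}(\tilde x')>L_{B'}(x')\ge L_B(x)$.

Now label the sides so that $L_{B'}(0)\le L_{B''}(0)$. The side $B'$ attains the minimum both when $x'>0$ and when $x'=0$. Its main path therefore serves for $B$. □

**Lemma 13**
*On a series-parallel network, a balanced load is determined by $y$. The function $K$ is strictly decreasing and the function $Q$ is nondecreasing.*

**Proof.** Take two balanced loads with class masses $z,z'$ and with $y\le y'$. We show that $x_j\le x'_j$ for all $j$.

Otherwise, let $i,\dots,l$ be a maximal run of indices with $x_j>x'_j$. Then $1\le i\le l<n$, $z_i>z'_i$ and $z_{l+1}<z'_{l+1}$. By (1),

$$C_i-C_{l+1}=L_i(z_i)+\sum_{j=i}^lQ_j(x_j)-L_{l+1}(z_{l+1}).$$

This difference is strictly larger at $z$ than at $z'$. But it is nonpositive at $z$, because $z_i>0$, and nonnegative at $z'$, because $z'_{l+1}>0$. This is a contradiction.

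Uniqueness when $y=y'$ follows by symmetry, and the monotonicity of $Q$ follows from that of each $Q_j$.

If $y<y'$, let $k\ge1$ be the least index such that $x_j=x'_j$ for all $j\ge k$. Then $z_k>z'_k$, so $K(y)=C_k(z)>C_k(z')\ge K(y')$. □

### A.2 Convergence to rest points

**Lemma 14**
*If $\Lambda(r,p,f)=\Lambda(r,q,f')$, the travel time on each road of $r$ has the same law under $(p,f)$ and under $(q,f')$.*

**Proof.** The characteristic function of $\eta$ does not vanish near $0$. The characteristic functions of the two travel times therefore agree near $0$. Travel times are bounded, so these functions are analytic and agree everywhere. □

**Proof of Proposition 5.** The increments of the martingale $\mu_t$ are orthogonal, so $\sum_t\mathbb E\|\mu_{t+1}-\mu_t\|_2^2\le1$. The Cauchy–Schwarz inequality gives $\sum_t\delta_t^2\le|\Omega|/4$.

Property (R1) holds on every day and is preserved by weak limits.

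Let $d(P,P')=\sup_A|P(A)-P'(A)|$. Put $\Lambda_p=\Lambda(r_t,p,f_t(p))$ and $\bar\Lambda=\sum_p\mu_t(p)\Lambda_p$. Bayes' rule reads $\mu_{t+1}(p)=\mu_t(p)\,(d\Lambda_p/d\bar\Lambda)(Y_{t+1})$. Hence

$$\delta_t=\mathbb E\Big[\sum_p\mu_t(p)\,d(\Lambda_p,\bar\Lambda)\Big].\tag{9}$$

By the triangle inequality, for each route $r$ and all $p\ne q$,

$$d\big(\Lambda(r,p,f_t(p)),\Lambda(r,q,f_t(q))\big)\;\mathbb E\big[\mu_t(p)\mu_t(q)\mathbf 1_{\{r_t=r\}}\big]\le\delta_t .$$

The distance $d$ is lower semicontinuous for weak convergence. The corresponding product therefore vanishes in the limit, and Lemma 14 gives (R3).

To prove (R2), consider the following deviation. On day $t$, the driver takes a route that maximizes his expected utility for that day under $\mu_t$. He discards what he observes, and privately draws a fictitious observation from $\bar\Lambda$. From then on, he follows the equilibrium strategy as if he had taken $r_t$ and made that observation.

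By (9), the joint law of the state and this fictitious history is within distance $\delta_t$ of the corresponding equilibrium law. Both histories then evolve by the same transition rule. The expected utility of each later day thus changes by at most $\Delta\delta_t$. Optimality gives

$$\mathbb E\Big[\max_r\sum_q\mu_t(q)U(a,r,q,f_t(q))-\sum_q\mu_t(q)U(a,r_t,q,f_t(q))\Big]\le\frac{\rho\,\Delta\,\delta_t}{1-\rho}.$$

The integrand is nonnegative and jointly continuous on a compact space. Passing to the limit gives (R2). □

### A.3 Existence of equilibria

**Proof of Proposition 2.** Since $\eta$ has a density and translations are continuous in $L^1$, each $\Lambda(r,p,f)$ has a density that is $L^1$-continuous in $f$.

A history on day $t$ has the form $H=(a,i,r_0,Y_1,\dots,r_{t-1},Y_t)$, where $i$ is the initial information. Equip the set of histories with Lebesgue measure in the continuous coordinates and counting measure in the others.

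Given a strategy, let $\sigma_t(H,r)$ be the probability, over the seed, that it prescribes $r_0,\dots,r_{t-1},r$ in response to $a,i,Y_1,\dots,Y_t$. These functions take values in $[0,1]$ and satisfy

$$\sum_r\sigma_0(H,r)=1,\qquad\sum_r\sigma_t(H,r)=\sigma_{t-1}(H^-,r_{t-1}),\tag{10}$$

where $H^-$ is the preceding history.

Conversely, every nonnegative family satisfying (10) almost everywhere comes from a strategy: choose $r$ with probability $\sigma_t/\sigma_{t-1}$ wherever the denominator is positive. These families form a convex set, which is compact in the product of the weak* topologies of $L^\infty$.

Given $p$ and a load path $f$, the pair $(H,r_t)$ has density $\sigma_t\,g_t^{p,f}$. Here $g_t^{p,f}$ is the product of $\mathbb P(i\mid p)$ and the observation densities, and it is $L^1$-continuous in $f$. The induced loads and the daily expected utilities are therefore jointly continuous in $(\sigma,f)$ and affine in $\sigma$. The same holds for the discounted utility, whose series converges uniformly.

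Load paths form a convex compact set in the product topology. Map $(\sigma,f)$ to the set of pairs $(\sigma',f')$ in which $\sigma'$ is optimal against $f$ and $f'$ is the load path induced by $(\sigma,f)$. This correspondence has a closed graph and nonempty convex values. By Glicksberg's theorem [10], such a correspondence on a convex compact subset of a locally convex Hausdorff space has a fixed point. That fixed point is an equilibrium. □
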